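# Minimax precision for treatment effects with two information budgets and no overlap floor

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax squared-error risk for an average treatment effect estimated from $n$ complete records and $m$ independent treatment–covariate records, without a lower bound on the propensity score. Treatment and outcome are binary, the covariate takes finitely or countably many values, and propensities lie in $(0,1)$. Each law $P$ has an explicit precision level $\rho(P)$, determined by the tails of its covariate distribution and of its inverse propensity score. One estimator, which uses nothing but the records, has risk at most $C\rho(P)^2$ at every $P$. The minimax risk is comparable to $\sup_P\rho(P)^2$, with numerical constants, over every class closed under making these two tails lighter. Here all propensities in $[1/4,3/4]$ count as equally favorable. The known rate for $d$ cells and an overlap floor $\epsilon\le1/4$ is one special case; moment conditions on the inverse propensity and power-law covariates are others. For the floor model we also find the exact asymptotic risk when $n\epsilon\to\infty$ and $\epsilon\to0$, uniformly in $m$ and $d$.

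## 1 Introduction

This paper determines how precisely a treatment effect can be estimated from complete and outcome-free records when the propensity score may come arbitrarily close to zero or one. Treatment and outcome are binary, and the covariate is discrete. There are $n$ complete records and $m$ independent auxiliary records without outcomes, and $N=n+m$.

Our starting point is Theorem 1 of [UAF]. For $d$ cells and propensities in $[\epsilon,1-\epsilon]$, with $\epsilon\le1/4$ known, it gives the minimax risk

$$
R\asymp\min\Big\{1,\ \frac1{n\epsilon}+\Big[\frac d{N\epsilon\log(\mathrm e+n\epsilon)}\Big]^2\Big\}.\tag{1}
$$

A floor is set by the worst cell. One cell with negligible mass and a tiny propensity can make (1) uninformative, and the estimator that attains (1) must be given $\epsilon$.

Theorem 1 below removes the floor and the finite alphabet, and asks only that propensities lie in $(0,1)$. Let $W$ be the reciprocal of the smaller treatment probability, raised to $4$ when it is below $4$. Let $w_P(r)$ be its $(1-r)$-quantile, and let $d_P(r)$ be the number of cells needed to cover mass $1-r$. The precision level $\rho(P)$ is the least $r$, capped at one, such that

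$$
E_P\min\{W,nr\}\le nr^2
\quad\text{and}\quad
d_P(r)\,w_P(r)\le Nr\log\Big(\mathrm e+\frac{nr}{w_P(r)}\Big).
$$

A single estimator has risk at most $C\rho(P)^2$ at every law. No estimator has risk below $c\rho(P)^2$ throughout the laws whose covariate and weight tails are no heavier than those of $P$. This settles the minimax order for every class closed under lightening those tails.

The result recovers (1) without knowledge of $\epsilon$, and it yields rates of a different form. For $d$ cells and $E(\epsilon W)\le2$, the risk has order

$$
\min\Big\{1,\ \frac1{n\epsilon}+\frac d{N\epsilon\log(\mathrm e+nd/N)}\Big\}.
$$

The many-cell term is no longer squared, and its logarithm has changed. At fixed $\epsilon$, risk $O(1/n)$ now requires $N\gtrsim nd$, whereas $N\gtrsim d\sqrt n/\log n$ suffices under a floor.

The logarithm $\log(\mathrm e+nd/N)$ also governs the floor model once constants are kept. Theorem 2 replaces the comparison (1) by a closed-form asymptotic equality when $n\epsilon\to\infty$ and $\epsilon\to0$.

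Sections 2 and 3 review earlier work and define the experiment. Sections 4 to 6 give the risk characterizations, the estimator, and the consequences for sample sizes. Section 7 states the limitations, and the appendices contain the proofs.

## 2 Related work

The closest result is (1). Zeng et al. [2024] studied the model with $m=0$ and fixed $\epsilon$, and proved the lower bound $n^{-1}+d^2/(n\log n)^2$. A matching estimator is reported by Tan and Syrgkanis [2026, Section 6.2]. The two-channel rate at fixed $\epsilon$ is credited in [UAF] to CausalSmith [2026]. All of these results assume a floor and a finite alphabet, and they determine the risk up to constants.

Three devices used here come from [UAF], which builds on Zeng et al.: priors whose arm masses are affine in one latent variable, normalization with a reservoir cell, and averaging over Poisson sample sizes.

For bandit off-policy evaluation with a known logging policy, Ma et al. [2022, Theorem 1] characterize the minimax risk up to constants, refining Wang et al. [2017]. Our first inequality and Proposition 1 are versions of that characterization. Ma et al. also show that not knowing the logging policy can multiply the risk by the support size, up to a logarithm, which anticipates the first-moment rate above when $m=0$. Their target weights are known, and they have one sampling channel. Tail conditions on the propensity score are studied by Khan and Tamer [2010] and Ma and Wang [2020].

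Bias reduction by polynomial approximation, with moment matching as its dual, is due in this form to Jiao et al. [2015] and Wu and Yang [2016]. Unbiased estimation of an exponentially damped approximant follows Wu and Yang [2019]. Polyanskiy and Wu [2019] apply complex analysis to related Poisson problems. Our prior comes from a classical type of interpolation formula for entire functions [Boas, 1954].

The selection step is the method of Lepski [1990] in the interval form of Goldenshluger and Nemirovski [1997]. Su et al. [2020] used it for off-policy evaluation.

## 3 Experiment, target, and tail order

Logarithms are natural, and $\mathrm e=\exp(1)$. The constants $c,C$ may change between occurrences and are numerical unless a dependence is stated.

Fix a finite or countable alphabet $\mathcal X$. For a law $P$ of $(X,A,Y)$ on $\mathcal X\times\{0,1\}^2$, put

$$
p_j=P(X=j),\qquad s_{aj}=P(X=j,A=a),\qquad e_j=s_{1j}/p_j,\qquad \mu_{aj}=E(Y\mid X=j,A=a).
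$$

Sums over $j$ run over occupied cells.

**Assumption 1 (Positivity).** Every occupied cell has $0<e_j<1$. The word "law" includes this condition from now on.

**Assumption 2 (Independent channels).** The data have law $P^{\otimes n}\otimes P_{XA}^{\otimes m}$, where $n\ge1$, $m\ge0$, and $P_{XA}$ is the law of $(X,A)$.

**Definition 1 (Target and risks).** The target and the minimax risk over a class $\mathcal P$ are

$$
\tau(P)=\sum_jp_j(\mu_{1j}-\mu_{0j}),\qquad
R(n,m,\mathcal P)=\inf_T\sup_{P\in\mathcal P}E_P(T-\tau(P))^2 .
$$

The infimum covers randomized rules, which may be taken to have values in $[-1,1]$. The risk $R_{\rm K}(n,\mathcal P)$ is defined in the same way for rules that receive the complete records and the table $P_{XA}$.

With consistent potential outcomes and conditional exchangeability, $\tau(P)$ is the average treatment effect. The results concern $\tau(P)$ itself and do not use this interpretation.

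**Definition 2 (Two tails).** Put $W_j=\max\{4,1/e_j,1/(1-e_j)\}$ and $W=W_X$. For integers $k\ge1$, let $t_P(k)$ be the mass outside the $k$ heaviest cells. For $w\ge4$, let $G_P(w)=P(W>w)$. For $0<r<1$, put

$$
d_P(r)=\min\{k\ge1:t_P(k)\le r\},\qquad w_P(r)=\min\{w\ge4:G_P(w)\le r\}.
$$

**Definition 3 (Hereditary class).** Write $P'\preceq P$ if $t_{P'}\le t_P$ and $G_{P'}\le G_P$ pointwise. A class is *hereditary* if it contains every $P'\preceq P$ whenever it contains $P$.

Any collection of upper bounds on covariate tails, and on tails or moments of $W$, defines a hereditary class. An example is the model $\mathcal M_{d,\epsilon}$ of [UAF], in which $|\mathcal X|=d$ and $W\le1/\epsilon$. The constant $4$ corresponds to its restriction $\epsilon\le1/4$.

## 4 Minimax precision without an overlap floor

Each information budget imposes one condition on the attainable error.

**Definition 4 (Precision level).** Call $r\in(0,1)$ *affordable* at $P$ if

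$$
E_P\min\{W,nr\}\le nr^2,\tag{O}
$$

$$
d_P(r)\,w_P(r)\le Nr\log\big(\mathrm e+nr/w_P(r)\big).\tag{M}
$$

Let $\rho(P)$ be the infimum of the affordable levels, and $\rho_0(P)$ the infimum of the levels satisfying (O). An empty infimum is $1$.

The outcome condition (O) can be written $E_P\min\{1,W/(nr)\}\le r$. In this form it is clear that it persists when $r$ increases, and so does the marginal condition (M). Since $W\ge4$ and $r<1$, condition (O) forces $nr^2\ge4$. Hence $\rho(P)^2\ge1/n$ always.

**Theorem 1 (Precision over hereditary classes).** There are numerical constants $c,C>0$ such that the following hold under Assumptions 1 and 2, for every alphabet and all $n\ge1$, $m\ge0$.

- *(Attainment.)* The deterministic estimator $\widehat\tau$ of Algorithm 1, which uses only the records, satisfies $E_P(\widehat\tau-\tau(P))^2\le C\rho(P)^2$ for every law $P$.
- *(Converse.)* For every law $P$, we have $R(n,m,\{P':P'\preceq P\})\ge c\rho(P)^2$.

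Consequently, for every nonempty hereditary class $\mathcal P$,

$$
c\sup_{P\in\mathcal P}\rho(P)^2\ \le\ R(n,m,\mathcal P)\ \le\ \sup_{P\in\mathcal P}E_P(\widehat\tau-\tau(P))^2\ \le\ C\sup_{P\in\mathcal P}\rho(P)^2 .
$$

Condition (M) is the entire cost of learning the marginal table, as the next benchmark shows.

**Proposition 1 (Exact-marginal benchmark).** For every nonempty hereditary class, $R_{\rm K}(n,\mathcal P)\asymp\sup_{P\in\mathcal P}\rho_0(P)^2$, with numerical constants.

For $d\ge2$ and $0<\epsilon\le1/4$, write

$$
S=n\epsilon,\qquad \ell=\log(\mathrm e+S),\qquad \kappa=\frac{nd}N,\qquad \Lambda=\log(\mathrm e+\kappa),\qquad x=\frac d{N\epsilon\Lambda}=\frac\kappa{S\Lambda}.
$$

**Proposition 2 (Three classes).** The estimator $\widehat\tau$ attains each of the following minimax orders, uniformly in $n,m,d,\epsilon$.

1. *(Floor.)* Over $\mathcal M_{d,\epsilon}$, the order is (1).
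2. *(Moment bound.)* Let $\gamma>0$. Over laws on $d$ cells with $E(\epsilon W)^\gamma\le2$, with constants depending only on $\gamma$,
$$R\asymp\min\big\{1,\ S^{-1}+(S^{-1}+x)^{2\gamma/(1+\gamma)}\big\}.$$
3. *(Power-law covariates.)* Let $q>0$. Over laws on a countably infinite alphabet with $W\le1/\epsilon$ and $t_P(k)\le k^{-q}$ for all $k$, with constants depending only on $q$,
$$R\asymp\min\big\{1,\ S^{-1}+(N\epsilon\ell)^{-2q/(1+q)}\big\}.$$

For the floor model the constant can be identified as well. Let $\alpha_*\approx2.0653$ solve $\alpha\tanh\alpha=2$, and define

$$
\beta(x)=\sup_{\alpha>0}\frac{\min\{1,\alpha^2x/4\}}{\cosh\alpha}
=\begin{cases}\dfrac{\alpha_*^2}{4\cosh\alpha_*}\,x\approx0.2661\,x,&x\le4/\alpha_*^2,\\[2mm]
1/\cosh(2/\sqrt x),&x>4/\alpha_*^2.\end{cases}
$$

**Theorem 2 (Exact risk under a vanishing floor).** Consider any sequence of experiments satisfying the following.

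- *(Outcome information.)* $n\epsilon\to\infty$.
- *(Overlap.)* $\epsilon\to0$.
- *(Other indices.)* $m\ge0$ and $d\ge2$ vary arbitrarily.

Then

$$
R(n,m,\mathcal M_{d,\epsilon})=\frac{1+o(1)}4\left\{\frac1{n\epsilon}+\beta\Big(\frac d{N\epsilon\log(\mathrm e+nd/N)}\Big)^2\right\}.
$$

## 5 An attaining estimator

The estimator weights the mean observed outcome in each arm and cell by an estimate of the cell mass. That weight must vanish when the arm is empty, which causes bias. A correction to the weights reduces the bias at some cost in variance.

Consider a batch with a Poisson number of complete records, of mean $n'$, and an independent Poisson number of auxiliary records, of mean $N'-n'$. Let $K_{aj}$ count the records of both kinds in arm $a$ and cell $j$. Let $Z_{aj}$ be the sum of $2Y-1$ over the complete ones.

**Definition 5 (Corrected contrast).** A *correction* is a real function $g(k,k')$ of integers $k\ge0$ and $k'\ge1$, with $g(0,k')=1$. Put

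$$
U_{aj}=K_{1-a,j}\,g(K_{aj},K_{1-a,j}),\qquad H_{aj}=K_{0j}+K_{1j}-U_{aj},
$$

with $U_{aj}=0$ when $K_{1-a,j}=0$, and

$$
T_g=\frac1{2n'}\sum_{a,j:\,K_{aj}\ge1}(2a-1)\frac{Z_{aj}H_{aj}}{K_{aj}}.
$$

**Algorithm 1 (Interval-intersection estimator $\widehat\tau$).**

1. Set $n'=n/22$. Set $N'=N/22$ if $m\ge n$, and $N'=n'$ otherwise. Draw Poisson sizes for eleven independent batches, and fill the batches with successive records. If either sample runs out, return $0$.

2. For $r_i=2^{-i}$, $0\le i\le\lfloor\log_2n\rfloor$, put $L=nr_i$ and
$$
g_{r_i}(k,k')=\begin{cases}(1-Lk/k')_+,&k'>L,\\ c_\sigma(k)\ \text{ with }\sigma^2=\log(\mathrm e+L/k'),&k'\le L,\end{cases}
$$
where
$$
c_\sigma(k)=\sum_{l=0}^k\frac{k!}{(k-l)!}\Big(\frac34\Big)^{k-l}\frac{2(-\sigma^2)^l}{(2l+2)!}.
$$

3. Let $I_i$ be the closed interval of radius $r_i$ centered at the median of the eleven values of $T_{g_{r_i}}$.

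4. Intersect $[-1,1]$ successively with $I_0,I_1,\dots$, and return the midpoint of the last nonempty intersection.

5. Define $\widehat\tau$ as the average of the returned value over the Poisson sizes, given the records.

The first branch of the correction truncates large inverse weights. The second is a polynomial-type bias correction whose strength $\sigma$ is chosen cell by cell. Cells with few opposite-arm records receive a strong correction, because their added variance averages out.

At a level $r>\rho(P)$, the mean absolute error is of order at most $\sqrt{r\rho(P)}$. This is smaller than $r$ by a power of $\rho(P)/r$. A fixed number of batches therefore suffices, and selection costs no logarithmic factor.

## 6 Consistency and the required auxiliary budget

Theorem 1 reduces consistency to a statement about quantiles.

**Corollary 1 (Consistency).** Along any sequence of sample sizes and nonempty hereditary classes, $R(n,m,\mathcal P)\to0$ if and only if, for every fixed $r\in(0,1)$,

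$$
\sup_{P\in\mathcal P}\frac{w_P(r)}n\to0
\qquad\text{and}\qquad
\sup_{P\in\mathcal P}\frac{d_P(r)\,w_P(r)}{N\log(\mathrm e+n/w_P(r))}\to0 .
$$

The budget needed for risk $O(1/S)$ depends strongly on the weight tail. Let $S\to\infty$ and $\gamma\ge1$. By Proposition 2, the moment class has risk $O(1/S)$ exactly when $x=O(S^{-(1+\gamma)/(2\gamma)})$. At $\gamma=1$, this says $nd=O(N)$.

Two examples with fixed $\epsilon$ show the size of the difference.

1. **No auxiliary records.** Let $m=0$ and $d\asymp\sqrt n$. The risk has order $1/n$ under a floor, and order $1/(\sqrt n\log n)$ under a first-moment bound.
2. **As many cells as outcomes.** Let $d=n$. Risk $O(1/n)$ requires $N\gtrsim n^{3/2}/\log n$ under a floor, and $N\gtrsim n^2$ under a first-moment bound. Both budgets suffice.

## 7 Discussion and limitations

For estimation at accuracy $r$, Theorem 1 allows the analyst to disregard the rarest cells and the most extreme propensities, up to mass $r$ each. What remains determines the required number of marginal records. The estimator does not need to be told which cells these are.

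### 7.1 Limitations and future work

The converse is a worst case over the laws below $P$ in the tail order. It does not cover classes that exploit further structure, such as a known covariate distribution, homogeneous effects, or propensities known to be close to $1/2$. The constants in Algorithm 1 have not been calibrated for practice.

Theorem 2 is restricted to the floor model with $\epsilon\to0$, and its estimator uses $d$ and $\epsilon$. We do not determine exact constants for fixed floors or for moment classes.

# Appendices

## A Estimator risk bounds

Write $\operatorname{sinc}z=(\sin z)/z$, so that $|\operatorname{sinc}z|\le\mathrm e^{|\operatorname{Im}z|}$. The quantity

$$(\operatorname{Im}\sqrt z)^2=(|z|-\operatorname{Re}z)/2$$

does not depend on the branch of the root and is subadditive in $z$.

### A.1 Corrections and the error decomposition

**Lemma 1 (Corrections with a prescribed mean).** Let $0<\eta\le1/4$ and $\sigma,\sigma'\ge0$. Let $f$ be entire on $\mathbb C^2$ and real on $\mathbb R^2$, with $f(0,z')=1$ and

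$$|f(z,z')|\le\exp\big(\sigma|\operatorname{Im}\sqrt z|+\sigma'|\operatorname{Im}\sqrt{z'}|\big).$$

Define $g(k,k'+1)=\partial_z^k\partial_{z'}^{k'}[\mathrm e^{(1-\eta)z+z'}f(z,z')]$ at $(0,0)$. Then $g$ is a correction, and

$$
|g(k,k')|\le\frac4\eta\exp\Big\{-\eta k+\frac{\sigma^2+\sigma'^2}{8(1-2\eta)}\Big\}.
$$

For independent Poisson variables $K,K'$ with means $\lambda,\lambda'$,

$$E\,g(K,K'+1)=\mathrm e^{-\eta\lambda}f(\lambda,\lambda'),\qquad E[K'g(K,K')]=\lambda'\mathrm e^{-\eta\lambda}f(\lambda,\lambda').$$

*Proof.* 1. The first mean is the Taylor expansion of the bracketed function, multiplied by $\mathrm e^{-\lambda-\lambda'}$. The second follows from $E[K'h(K')]=\lambda'Eh(K'+1)$. Since $f(0,z')=1$, we have $g(0,k')=1$.

2. Let $0\le\zeta\le\eta$, and let $F$ be entire with $|F(z)|\le\exp\{(1-\zeta)\operatorname{Re}z+\sigma|\operatorname{Im}\sqrt z|\}$. Take $k\ge1$ and $z=k\mathrm e^{i\theta}$ with $|\theta|\le\pi$. Then $y=|\operatorname{Im}\sqrt z|\ge\sqrt k|\theta|/\pi$ and $\operatorname{Re}z=k-2y^2$. Also

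$$-2(1-\zeta)y^2+\sigma y\le-2\eta y^2+\frac{\sigma^2}{8(1-2\eta)}.$$

Cauchy's formula on this circle and $k!\le\mathrm e\sqrt k(k/\mathrm e)^k$ give

$$
|F^{(k)}(0)|\le\mathrm e^{-\zeta k+\sigma^2/(8(1-2\eta))}\,\frac{\mathrm e\sqrt k}{2\pi}\int_{\mathbb R}\mathrm e^{-2\eta k\theta^2/\pi^2}d\theta
\le\frac2{\sqrt\eta}\,\mathrm e^{-\zeta k+\sigma^2/(8(1-2\eta))}.
$$

The final bound also holds for $k=0$. Apply it in $z$ with $\zeta=\eta$, and then in $z'$ with $\zeta=0$. ∎

Taking $\eta=1/4$ and $f(z,z')=\operatorname{sinc}^2(\sigma\sqrt z/2)$ produces the coefficients $c_\sigma$ of Algorithm 1. Hence

$$
|c_\sigma(k)|\le16\,\mathrm e^{-k/4+\sigma^2/4},\qquad
0\le Ec_\sigma(K)\le\mathrm e^{-\lambda/4}\min\{1,4/(\sigma^2\lambda)\}.\tag{2}
$$

**Lemma 2 (Error decomposition).** Put $\nu_{aj}=2\mu_{aj}-1$. In a Poisson batch, $T_g-\tau(P)=\mathcal E_1+\mathcal E_2-\mathcal E_3$, where $\mathcal E_2$ and $\mathcal E_3$ are functions of the counts $(K_{aj})$ and $\mathcal E_1$ has mean zero given these counts. Moreover,

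$$
E\mathcal E_1^2\le\frac1{4n'N'}\sum_{a,j}E\Big[\frac{H_{aj}^2}{K_{aj}};K_{aj}\ge1\Big],\qquad
E\mathcal E_2^2\le\frac1{N'},\qquad
\mathcal E_3=\frac1{2N'}\sum_{a,j}(2a-1)\nu_{aj}U_{aj}.
$$

*Proof.* The $K_{aj}$ are independent Poisson variables with means $\lambda_{aj}=N's_{aj}$. Given the counts, each record is complete independently with probability $n'/N'$. The $Z_{aj}$ are therefore conditionally independent, with means $K_{aj}\nu_{aj}n'/N'$ and variances at most $K_{aj}n'/N'$.

Let $\mathcal E_1$ be $T_g$ minus its conditional mean; its bound follows. Since $H_{aj}=0$ when $K_{aj}=0$, that conditional mean is

$$\frac1{N'}\sum_j(\mu_{1j}-\mu_{0j})(K_{0j}+K_{1j})-\mathcal E_3.$$

The first term has mean $\tau(P)$ and variance at most $1/N'$. Let $\mathcal E_2$ be its deviation from $\tau(P)$. ∎

### A.2 The error at one level

**Lemma 3 (Single-level bound).** Use the batch means of Algorithm 1. If $\rho(P)<r\le1$ and $L=nr\ge1$, then

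$$E|T_{g_r}-\tau(P)|\le C\sqrt{r\rho(P)}.$$

*Proof.* 1. *The population quantity.* Put $\ell_L(y)=\log(\mathrm e+L/y)$ and

$$
\theta_j=\min\Big\{p_j,\frac{p_jW_j}L\Big\}+\min\Big\{p_j,\frac{W_j}{N\ell_L(W_j)}\Big\},\qquad\Theta=\sum_j\theta_j.
$$

Take an affordable $r'<r$. Replacing $L$ by $nr'$ does not decrease $\Theta$. After this replacement, the first minima sum to at most $r'$, by (O).

The cells outside the heaviest $d_P(r')$, together with those having $W_j>w_P(r')$, have mass at most $2r'$. The function $y/\ell_L(y)$ is increasing, so the second minima of the remaining cells sum to at most $r'$, by (M). Letting $r'\downarrow\rho(P)$ gives $\Theta\le4\rho(P)$.

2. *The truncation branch.* Fix $a,j$ and drop these indices. Write $K=K_{aj}$ and $K'=K_{1-a,j}$, with means $\lambda,\lambda'$. Then $\lambda+\lambda'=N'p\le W\lambda$. Split $U=U^{\rm c}+U^{\rm p}$ according to whether $K'>L$ or $K'\le L$, and put

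$$\Xi=K'\min\Big\{1,\frac{2K'}{L(K+1)}\Big\}.$$

If $U^{\rm c}>0$, then $K'>L\max\{K,1\}$. Hence $0\le U^{\rm c}\le\Xi$.

When $K\ge1$, we have $H=K+\min\{K',LK\}-U^{\rm p}$ and $\min\{K',LK\}^2/K\le L\Xi$. Thus

$$H^2/K\le3\{K+L\Xi+(U^{\rm p})^2\}.\tag{3}$$

Finally, $E(K+1)^{-1}\le\min\{1,1/\lambda\}$, so

$$E\Xi\le\lambda'\min\{1,2(\lambda'/\lambda+1)/L\}\le2N'\theta_j.\tag{4}$$

3. *The polynomial branch.* For $h\ge1$ and $y\ge0$, we have $\log(\mathrm e+hy)\le h\log(\mathrm e+y)$. It follows that $1/\ell_L(y)\le(1+y/W)/\ell_L(W)$ for $y>0$. Therefore

$$
E\Big[\frac{K'}{\ell_L(K')};K'\ge1\Big]=\lambda'E\frac1{\ell_L(K'+1)}\le\frac{\lambda'(2+\lambda)}{\ell_L(W)}.\tag{5}
$$

Condition on $K'$ and use (2) with $\sigma^2=\ell_L(K')$. By (5) and $\lambda'\le W\lambda$,

$$|EU^{\rm p}|\le\min\{\lambda',\,4\mathrm e^{-\lambda/4}(2+\lambda)W/\ell_L(W)\}.$$

For $y\ge1$ we have $(\mathrm e+y)^{1/2}\log(\mathrm e+y)\le Cy$. Using this at $y=L/K'$ in (2) gives

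$$(U^{\rm p})^2\le CL\,\mathrm e^{-K/2}K'/\ell_L(K')\qquad\text{when }K'\ge1.$$

Since $E\mathrm e^{-K/2}\le\mathrm e^{-\lambda/3}$, (5) yields $E(U^{\rm p})^2\le CL\min\{\lambda',W/\ell_L(W)\}$. As $N'\ge N/44$, we conclude that

$$|EU^{\rm p}|\le CN'\theta_j,\qquad E(U^{\rm p})^2\le CLN'\theta_j.\tag{6}$$

4. *Summation.* By (3), (4) and (6), $E\mathcal E_1^2\le C(1+L\Theta)/n$.

The truncation part of $\mathcal E_3$ has mean absolute value at most $C\Theta$, by (4). Its polynomial part has mean at most $C\Theta$ in absolute value. By independence of the cells and (6), that part has variance at most $CL\Theta/N'$. Lemma 2 now gives

$$E|T_{g_r}-\tau(P)|\le C\big(\Theta+\sqrt{1/n+r\Theta}\big).$$

Use $\Theta\le4\rho(P)$, $1/n\le\rho(P)^2$, and $\rho(P)<r$. ∎

### A.3 A sharp correction for a vanishing floor

Put $\varphi(y)=\max_{\alpha^2\le y}\alpha^2/\cosh\alpha$. The derivative of $y/\cosh\sqrt y$ is

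$$\big(1-\tfrac12\sqrt y\tanh\sqrt y\big)\big/\cosh\sqrt y.$$

It is positive and decreasing before $\alpha_*^2$, and negative afterwards. Hence $\varphi$ is concave and nondecreasing, and $\beta(x)=(x/4)\varphi(4/x)$ has the closed form in Section 4. Also $\beta$ is nondecreasing, $\beta(x)\asymp\min\{1,x\}$, and $\beta(hx)\le h\beta(x)$ for $h\ge1$.

**Lemma 4 (Bias envelope).** Fix $0<\eta\le1/20$. There are $J<\infty$ and an entire function $F$ on $\mathbb C^2$, real on $\mathbb R^2$, with $F(0,y')=1$ and

$$|F(y,y')|\le\exp\{(1+3\eta)|\operatorname{Im}\sqrt y|+J|\operatorname{Im}\sqrt{y'}|\}.$$

For all sufficiently small $\epsilon$, whenever $y_0,y_1>0$ have ratio in $[\epsilon,1/\epsilon]$,

$$\sum_{a=0}^1y_{1-a}|F(y_a/\epsilon,y_{1-a})|\le(1+2\eta)\varphi(y_0+y_1).\tag{7}$$

*Proof.* 1. Let $\Phi_J(v)=\frac J{2\pi}\operatorname{sinc}^2(Jv/2)$, a probability density on $\mathbb R$. Plancherel's theorem gives $\int|\Phi_J(v-\alpha)|d\alpha\le\mathrm e^{J|\operatorname{Im}v|}$ for complex $v$. Define

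$$
F(y,y')=\operatorname{sinc}^3(\eta\sqrt y)\int_{\mathbb R}\Phi_J(\sqrt{y'}-\alpha)\frac{\cos\sqrt{y-\alpha^2}}{\cosh\alpha}\,d\alpha .
$$

Subadditivity gives $|\operatorname{Im}\sqrt{y-\alpha^2}|\le|\operatorname{Im}\sqrt y|+|\alpha|$. The fraction in the integral is thus at most $\mathrm e^{|\operatorname{Im}\sqrt y|}$ in modulus, which proves the growth bound.

The integral converges locally uniformly and is even in $\sqrt{y'}$, so $F$ is entire. Clearly $F(0,y')=1$. For real $y,y'\ge0$,

$$|F(y,y')|\le\min\{1,(\eta^2y)^{-1},(\eta^2y)^{-3/2}\}.\tag{8}$$

2. For $y\ge y'=v^2$ with $v\ge0$,

$$|F(y,y')|\le\int\Phi_J(v-\alpha)\frac{\cosh\sqrt{(\alpha^2-v^2)_+}}{\cosh\alpha}\,d\alpha.$$

The last fraction is jointly continuous, lies in $[0,1]$, and equals $1/\cosh v$ at $\alpha=v$. As $J\to\infty$, the integral therefore tends to $1/\cosh v$ uniformly on compact sets. Fix $J$ so that it is at most $(1+\eta)/\cosh v$ for $v\le\eta^{-3}$.

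For $v>\eta^{-3}$, (8) gives $y'|F(y,y')|\le1\le\varphi(y')$. In both cases,

$$y'|F(y,y')|\le(1+\eta)\varphi(y')\qquad(y\ge y'\ge0).$$

3. Suppose without loss of generality that $y_1\le y_0$, and put $y=y_0+y_1$. If $y\le\eta$, then (8) bounds the sum in (7) by $y=\varphi(y)\cosh\sqrt y\le(1+\eta)\varphi(y)$.

If $y>\eta$, step 2 bounds the term $a=1$ by $(1+\eta)\varphi(y)$. By (8), the term $a=0$ is at most $\epsilon/\eta^2$. This is at most $\eta\varphi(\eta)\le\eta\varphi(y)$ for small $\epsilon$. ∎

**Lemma 5 (Sharp upper bound).** Under the conditions of Theorem 2,

$$R(n,m,\mathcal M_{d,\epsilon})\le(1+o(1))\{S^{-1}+\beta(x)^2\}/4.$$

*Proof.* 1. *One batch.* Fix $0<\eta\le1/20$. Take $n'=(1-\eta)n$. Take $N'=(1-\eta)N$ if $m\ge\eta n$, and $N'=n'$ otherwise. Then $N'\ge(1-2\eta)N$.

Fill one Poisson batch and clip $T_g$ to $[-1,1]$, returning $0$ if the records run out. By Chebyshev's inequality this happens with probability at most $2/(\eta^3n)=o(1/S)$. It suffices to bound the risk of $T_g$.

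2. *Very many cells.* Suppose $\kappa>S\log^2S$. Then $x\to\infty$ and $\beta(x)\to1$. Take $g\equiv1$, so that $H_{aj}=K_{aj}$. In Lemma 2, $|E\mathcal E_3|\le1/2$ and all variances are $O(1/n)$. The risk is at most $1/4+o(1)$.

From now on let $\kappa\le S\log^2S$. Then $\beta(x)\ge c\kappa/(S\log^2S)$, and

$$\Delta:=\kappa(\mathrm e+\kappa)^{1-\eta}/S^2=o\big(S^{-1}+\beta(x)^2\big).\tag{9}$$

Indeed, $\Delta=o(1/S)$ when $\kappa\le\sqrt S$. Otherwise $\Delta\le C\kappa^{-\eta}(\log S)^4\beta(x)^2=o(\beta(x)^2)$.

3. *The correction.* Put $\sigma^2=4\Lambda(1-\eta)(1-2\eta)/(1+4\eta)^2$. Apply Lemma 1 to $f(z,z')=F(\sigma^2z,\epsilon\sigma^2z')$. Eventually $(1+3\eta)^2+J^2\epsilon\le(1+4\eta)^2$, and then

$$g(k,k')^2\le16\eta^{-2}\mathrm e^{-2\eta k}(\mathrm e+\kappa)^{1-\eta}.$$

Use the notation of Lemma 3, where now $\lambda'\le\lambda/\epsilon$. Since $E\mathrm e^{-2\eta K}$ decays exponentially in $\lambda$, we get $EU_{aj}^2\le C_\eta(\mathrm e+\kappa)^{1-\eta}/\epsilon^2$. Hence

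$$\frac1{n'N'}\sum_{a,j}EU_{aj}^2\le C_\eta\Delta,\qquad\operatorname{Var}\mathcal E_3\le C_\eta\Delta.\tag{10}$$

4. *Outcome noise.* For $k\ge1$, we have $1/k\le1/(k+1)+3/((k+1)(k+2))$. Thus $E[1/K;K\ge1]\le1/\lambda+3/\lambda^2$, and

$$E[(K+K')^2/K;K\ge1]\le\lambda+3\lambda'+\lambda'^2/\lambda+3(\lambda'/\lambda)^2 .$$

The sum over $a,j$ is at most $4N'+N'/\epsilon+6d/\epsilon^2$. Note that $d/(nN\epsilon^2)=\kappa/S^2\le\Delta$. Minkowski's inequality, (9) and (10) give

$$E\mathcal E_1^2\le\frac1{4n'\epsilon}+o\big(S^{-1}+\beta(x)^2\big).$$

5. *Bias.* Apply (7) in each cell with $y_a=\epsilon\sigma^2\lambda_{aj}$, and use the concavity of $\varphi$:

$$
|E\mathcal E_3|\le\frac{1+2\eta}{2\epsilon\sigma^2N'}\,d\,\varphi\Big(\frac{\epsilon\sigma^2N'}d\Big)
=\frac{1+2\eta}2\,\beta\Big(\frac{4d}{\epsilon\sigma^2N'}\Big)\le\frac{1+C\eta}2\,\beta(x).
$$

By Lemma 2, the risk is $E\mathcal E_1^2+E(\mathcal E_2-\mathcal E_3)^2$, and $E\mathcal E_2^2\le1/N'=o(1/S)$. It is therefore at most $(1+C\eta+o(1))\{S^{-1}+\beta(x)^2\}/4$. Let $\eta\downarrow0$. ∎

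## B Testing lower bounds

### B.1 Alternatives with a common marginal

**Lemma 6 (Outcome lower bound).** Suppose $0<r<1$, $u_0\ge1$, and $E_P\min\{W,nr\}\ge nr^2/u_0$. There are two laws with marginal $P_{XA}$ such that every rule, even one given $P_{XA}$, has risk at least $r^2/(256u_0^2)$ at one of them.

*Proof.* Put $h_j=\min\{1,W_j/(nr)\}$ and $\bar h=\sum_jp_jh_j\ge r/u_0$. Put $\delta=r/(8u_0)$, so that $\delta/\bar h\le1/8$.

In cell $j$, let $a_j$ be an arm of smaller mass; its mass is at most $2p_j/W_j$. Give this arm the outcome mean $1/2\pm(2a_j-1)\delta h_j/\bar h$, and give the other arm the mean $1/2$. The two targets are $\pm\delta$.

For $|v|\le1/8$, the Kullback–Leibler divergence between Bernoulli laws with means $1/2\pm v$ is at most $16v^2$. The divergence between the two data laws is therefore at most

$$16n\frac{\delta^2}{\bar h^2}\sum_j\frac{2p_j}{W_j}h_j^2\le\frac{32\delta^2}{r\bar h}\le\frac12 .$$

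By Pinsker's inequality, their total variation distance is at most $1/2$. The sign of any rule is then wrong with probability at least $1/4$ under one of the laws. Its risk there is at least $\delta^2/4$. ∎

### B.2 A prior for one cell

Let $\pi_k(z)=\mathrm e^{-z}z^k/k!$. In the next two lemmas, $\alpha>0$ and $0<\eta\le1/20$ are fixed, constants may depend on them, and $o(1)$ refers to $\sigma\to\infty$.

**Lemma 7 (A nearly invisible sign).** For all large $\sigma$ there are random variables $V\ge\alpha^2/\sigma^2$ and $\xi\in\{-1,1\}$ with

$$EV^2\le C\sigma^{-4},\qquad E\xi=1/\cosh\alpha+o(1),\qquad E(V\xi)=o(\sigma^{-2}).$$

Moreover, with $M_k=E\pi_k(V)$ and $D_k=E\xi\pi_k(V)$,

$$\sum_{k\ge1}kD_k^2/M_k\le\mathrm e^{-(1-10\eta)\sigma^2/4}.\tag{11}$$

*Proof.* 1. *Construction.* Put

$$z(v)=(v^2+\alpha^2)/\sigma^2,\qquad \chi(v)=\{\operatorname{sinc}(\eta v)/\operatorname{sinc}(i\eta\alpha)\}^4.$$

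Then $\chi(\pm i\alpha)=1$, $|\chi(v)|\le\mathrm e^{4\eta|\operatorname{Im}v|}$, and $0\le\chi\le1$ on $\mathbb R$. For $l\in\mathbb Z$, define

$$b_l=(-1)^l\,\frac{\alpha\sinh\alpha}{\pi^2l^2+\alpha^2}\,\chi(\pi l)\,\mathrm e^{-\eta z(\pi l)}.$$

Since $\sum_l(\pi^2l^2+\alpha^2)^{-1}=\alpha^{-1}\coth\alpha$, we have $\sum_l|b_l|\le\cosh\alpha$. Draw $(V,\xi)$ as follows.

- With probability $(1-\sigma^{-4})|b_l|/\cosh\alpha$, take $(z(\pi l),(-1)^l)$.
- With probability $\sigma^{-4}$, let $V$ be $\alpha^2/\sigma^2$ plus an exponential variable of rate $\eta$.
- With the remaining probability, take $V=\alpha^2/\sigma^2$.

In the last two cases $\xi$ is an independent fair sign.

Because $\chi(\pi l)=O(l^{-4})$, we have $EV^2\le C\sigma^{-4}$. For $\sigma\ge\alpha$, the exponential component gives

$$M_k\ge\mathrm e^{-1}\sigma^{-4}\eta(1+\eta)^{-k-1}.\tag{12}$$

2. *A residue identity.* Integrate

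$$\frac{\alpha\sinh\alpha\;\chi(v)\,\mathrm e^{-\eta z(v)}\pi_k(z(v))}{(v^2+\alpha^2)\sin v}$$

around the strip $|\operatorname{Im}v|\le h=\sigma^2/4$, where $h\ge\max\{1,2\alpha\}$. The residue at $\pi l$ is $b_l\pi_k(z(\pi l))$. The residues at $\pm i\alpha$ are each $-\mathbf 1\{k=0\}/2$.

Since $|z|-\operatorname{Re}z\le2(\operatorname{Im}v)^2/\sigma^2$ at $z=z(v)$, throughout the strip

$$
|\mathrm e^{-\eta z}\pi_k(z)|\le(1+\eta)^{-k}\mathrm e^{(1+\eta)(|z|-\operatorname{Re}z)}\le(1+\eta)^{-k}\mathrm e^{2(1+\eta)h^2/\sigma^2}.
$$

On vertical sides at $\operatorname{Re}v=\pm\pi(l+1/2)$, we have $|\sin v|\ge1$, so their contribution vanishes as $l\to\infty$. On the horizontal sides, $|\sin v|\ge\mathrm e^h/3$ and $|v^2+\alpha^2|\ge(\operatorname{Re}v)^2+1/4$. The resulting exponent is

$$-(1-4\eta)h+2(1+\eta)h^2/\sigma^2=-(1-9\eta)\sigma^2/8.$$

Therefore

$$
\Big|\sum_lb_l\pi_k(z(\pi l))-\mathbf 1\{k=0\}\Big|\le C(1+\eta)^{-k}\mathrm e^{-(1-9\eta)\sigma^2/8}.\tag{13}
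$$

3. *Conclusion.* We have $D_k=(1-\sigma^{-4})(\cosh\alpha)^{-1}\sum_lb_l\pi_k(z(\pi l))$. Since $E\xi=\sum_kD_k$ and $E(V\xi)=\sum_kkD_k$, (13) proves both mean statements. By (12) and (13), the sum in (11) is at most $C\sigma^4\mathrm e^{-(1-9\eta)\sigma^2/4}$. This proves (11) for large $\sigma$. ∎

### B.3 A block of cells

A *raw table* assigns masses to the points $(j,a,y)$, with a total $Q$ that need not equal one. Observing it at intensities $(n',N')$ means observing independent Poisson counts. Their means are $n'$ times its masses for complete records, and $N'-n'$ times its marginal masses for auxiliary records.

In random order, these records are independent draws from the normalized law. Their numbers are Poisson with means $n'Q$ and $(N'-n')Q$. A rule $T$ for fixed sample sizes thus gives a rule $\widetilde T$: apply $T$ to the first $n$ and $m$ records, and return $0$ if there are too few.

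**Lemma 8 (Block prior).** Let $0<\epsilon\le1/4$, $0<n'\le N'$ and $k\ge1$, and let $\sigma$ be large. Put

$$b=(1-2\epsilon)\alpha^2/(\epsilon\sigma^2),\qquad B=kb/N'.$$

For a sign $\iota\in\{-1,1\}$ and independent copies $(V_j,\xi_j)$, $1\le j\le k$, of the pair in Lemma 7, define raw cells by

$$
s_{1j}=\frac{(1-\epsilon)V_j}{N'},\qquad s_{0j}=\frac{b+\epsilon V_j}{N'},\qquad\mu_{1j}=\frac{1+\iota\xi_j}2,\qquad\mu_{0j}=\frac12 .
$$

Their total mass is $Q_B=\sum_j(b+V_j)/N'$, and their raw contrast is $\tau_B=\iota\sum_j(b+V_j)\xi_j/(2N')$. The following hold uniformly in $\epsilon,n',N',k$.

1. Every propensity lies in $[\epsilon,1-\epsilon]$.
2. We have $B\le EQ_B\le(1+C\epsilon)B$, and $E\tau_B=\iota\bar\tau$ with $\bar\tau=\frac B2(1/\cosh\alpha+o(1))$. For each sign, $Q_B$ and $\tau_B$ have variance at most $CB^2/k$.
3. The two mixture laws of the block's observations satisfy
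$$\mathrm{TV}^2\le2k(n'/N')\,\mathrm e^{-(1-10\eta)\sigma^2/4}.$$

*Proof.* 1. The propensity $(1-\epsilon)V_j/(b+V_j)$ is at most $1-\epsilon$. It is at least $\epsilon$ exactly when $(1-2\epsilon)V_j\ge\epsilon b$, which holds because $V_j\ge\alpha^2/\sigma^2$.

2. Since $b\ge\alpha^2/(2\epsilon\sigma^2)$, Lemma 7 gives $EV^2\le C\epsilon^2b^2$ and $E(V\xi)=o(b)$. The claims follow by independence.

3. A cell's records can be generated in two groups. The first is a Poisson number of controls with mean $b$. The second has $K\sim\mathrm{Poi}(V)$ records, each treated with probability $1-\epsilon$. Every record is complete with probability $n'/N'$.

Put $O=\iota\xi$ if some treated record is complete, and $O=0$ otherwise. Given $(K,O)$, the law of the cell's data does not depend on $(V,\xi,\iota)$. Given $K=l$, the event $O\ne0$ has a probability $q_l\le ln'/N'$. Hence

$$\Pr(K=l,O=\pm1)=q_l(M_l\pm\iota D_l)/2,\qquad\Pr(K=l,O=0)=(1-q_l)M_l.$$

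The squared Hellinger distance $\sum(\sqrt p-\sqrt{p'})^2$ between these two laws is at most

$$\sum\frac{(p-p')^2}{p+p'}=2\sum_{l\ge1}\frac{q_lD_l^2}{M_l}.$$

Squared Hellinger distance is subadditive over independent cells and bounds $\mathrm{TV}^2$. Apply (11). ∎

## C Proofs of the main results

**Proof of Theorem 1.** Write $\rho=\rho(P)$.

1. *Attainment.* The case $\rho=1$ is trivial, so let $\rho<1$. First run steps 1–4 of Algorithm 1 with unlimited supplies of records.

If $r_i>\rho$, Lemma 3 and Markov's inequality show that one batch errs by more than $r_i$ with probability at most $C\sqrt{\rho/r_i}$. The median errs by more than $r_i$ only if six of the independent batches do. Hence

$$\Pr(\tau(P)\notin I_i)\le C(\rho/r_i)^3.$$

Let $i_*$ be the last grid index with $r_{i_*}>\rho$. Since $\rho\ge1/n$, we have $r_{i_*}\le2\rho$.

If $I_0,\dots,I_{i_*}$ all contain $\tau(P)$, the error is at most $2r_{i_*}\le4\rho$. If the first interval to miss it is $I_i$, with $i\le i_*$, the error is at most $4r_i$. The risk is therefore at most

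$$16\rho^2+C\sum_{i\le i_*}r_i^2(\rho/r_i)^3\le C\rho^2 .$$

With the actual samples, Chebyshev's inequality shows that the records run out with probability at most $4/n\le4\rho^2$. The loss is then at most one. By Jensen's inequality, the averaging in step 5 does not increase the risk.

2. *Reduction of the converse.* Fix $0<r<\rho$, so that $r$ is not affordable. Put $w=w_P(r)$ and $u=nr/w$. Minimality of $w$ gives $G_P(v)>r$ for $4\le v<w$, and $P(W\ge w)\ge r$.

Let $u_0$ be a large numerical constant, fixed in step 4. If (O) fails, Lemma 6 applies. If $u\le u_0$, it applies as well, because

$$E_P\min\{W,nr\}\ge r\min\{w,nr\}\ge nr^2/u_0.$$

Its two laws have marginal $P_{XA}$, so both are $\preceq P$. They give the lower bound $cr^2$.

It remains to treat the case where $u>u_0$ and (M) fails. Then

$$d_P(r)>(N/n)\,u\log(\mathrm e+u).\tag{14}$$

3. *The prior.* Apply Lemma 8 with $\alpha=1$, $\eta=1/20$, and

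$$\epsilon=1/w,\quad n'=2n,\quad N'=2n+2N,\quad\sigma^2=16\log u,\quad k=\lfloor c_1(N/n)u\log u\rfloor,$$

where $c_1\le1$ is a small numerical constant. For large $u$,

$$c_1r/256\le B\le c_1r/32,\qquad\mathrm{TV}^2\le2(\log u)/u.$$

Choose $c_1$ so that $EQ_B\le r/2$. Add a reservoir cell of raw mass one, with propensity and outcome means $1/2$. By (14), $k+1\le d_P(r)$, so the alphabet has enough cells. Let $P'$ be the normalized law.

Suppose $Q_B\le r$. For $1\le i\le k$, we have $t_{P'}(i)\le r<t_P(i)$, and $t_{P'}(i)=0$ for $i>k$. For $4\le v<w$, we have $G_{P'}(v)\le r<G_P(v)$, and $G_{P'}(v)=0$ for $v\ge w$. Thus $P'\preceq P$.

4. *Testing.* As $u\to\infty$, both $k$ and $n\ge u$ tend to infinity. Chebyshev's inequality and $1/(2\cosh1)>1/4$ show that the following hold with probability $1-o(1)$, uniformly in the other parameters:

- $Q_B\le r$;
- $\iota\tau_B\ge B/4$;
- there are at least $n$ complete and $m$ auxiliary records.

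The first two imply $P'\preceq P$ and $\iota\tau(P')=\iota\tau_B/(1+Q_B)\ge B/8$.

Let $T$ have worst-case risk $R_T$ over $\{P'\preceq P\}$. Use the sign of $\widetilde T$ to test a fair sign $\iota$. Its error probability is at most $64R_T/B^2+o(1)$. The reservoir counts carry no information about $\iota$, so this probability is at least $(1-\mathrm{TV})/2=1/2-o(1)$.

For a sufficiently large numerical $u_0$, we obtain $R_T\ge B^2/256\ge cr^2$. Let $r\uparrow\rho$. The statement about hereditary classes follows by taking suprema. ∎

**Proof of Proposition 1.** For $r<\rho_0(P)$, condition (O) fails, and Lemma 6 with $u_0=1$ gives the lower bound.

For the upper bound, $r=\rho_0(P)$ is known from $P_{XA}$. If $r=1$, return $0$. Otherwise (O) holds at $r$ by continuity. Use

$$\frac1{2n}\sum_{i=1}^n(2A_i-1)(2Y_i-1)\min\{p_{X_i}/s_{A_iX_i},\,nr\}.$$

Its absolute bias is at most $P(W>nr)\le r$. Its variance is at most $E_P\min\{W,nr\}/(2n)\le r^2/2$. ∎

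**Proof of Proposition 2.** The three classes are hereditary, so it suffices to evaluate $\sup_P\rho(P)$.

For $r<1/4$, call a covariate distribution a *$(k,r)$-design* if it has $k$ cells of mass $2r/k$ and one cell of mass $1-2r$. Such a design has $d_P(r)\ge1+k/2$.

1. *Floor.* If $W\le1/\epsilon$ and $Sr^2\ge1$, then (O) holds. The logarithm in (M) is then at least $\log(\mathrm e+\sqrt S)\ge\ell/2$. So (M) holds when $d_P(r)\le N\epsilon\ell r/2$.

Conversely, suppose all propensities equal $\epsilon$. Then affordability requires $Sr^2\ge1$ and $d_P(r)\le N\epsilon\ell r$. Now use $d_P(r)\le d$ for the upper bound, and $(d-1,r)$-designs for the lower bound.

2. *Moment bound.* Put $\gamma'=\min\{\gamma,1\}$. By Jensen's inequality,

$$E\min\{W,nr\}\le2\epsilon^{-\gamma'}(nr)^{1-\gamma'}.$$

Thus (O) holds when $r^{1+\gamma'}\ge2S^{-\gamma'}$.

With $u=nr/w_P(r)$, condition (M) reads $u\log(\mathrm e+u)\ge nd_P(r)/N$. The solution of $u\log(\mathrm e+u)=y$ is comparable to $y/\log(\mathrm e+y)$, and $\kappa/\Lambda=Sx$. So (M) holds if $u\ge CSx$. It fails if $u\le cSx$ and $d_P(r)\ge d/2$.

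Markov's inequality gives $w_P(r)\le(2/r)^{1/\gamma}/\epsilon$. Hence (M) holds when $r^{1+1/\gamma}\ge C_\gamma x$, which completes the upper bound.

For the lower bound, take a $(d-1,r)$-design with propensity $\epsilon(2r)^{1/\gamma}$ in the small cells and $1/2$ in the large cell. It belongs to the class, and $u=Sr(2r)^{1/\gamma}$. If $u\le1$, then $E\min\{W,nr\}\ge2nr^2$, and (O) fails. Thus $r$ is unaffordable when $r^{1+1/\gamma}\le c_\gamma(S^{-1}+x)$. The class contains $\mathcal M_{d,\epsilon}$, which supplies the term $S^{-1}$.

3. *Power law.* Use the two criteria of step 1. For the upper bound, $d_P(r)\le2r^{-1/q}$. For the lower bound, take a $(k,r)$-design with $k=\lfloor(2r)^{-1/q}\rfloor$ and all propensities $\epsilon$. It belongs to the class and has $d_P(r)\ge(2r)^{-1/q}/2$. ∎

**Proof of Theorem 2.** Lemma 5 gives the upper bound. For the lower bound, it suffices to treat subsequences along which $x\to x_\infty\in[0,\infty]$ and $\kappa$ is either bounded or tends to infinity.

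1. *The block.* Fix $\alpha>0$ and $0<\eta\le1/20$. Put

$$n'=(1+\eta)n,\qquad N'=n'+m+\eta N.$$

Then $N\le N'\le(1+2\eta)N$ and $n'/N'\le n/N$.

If $\kappa$ is bounded, then $\beta(x)^2=O(S^{-2})$. In this case use no block, and set $B=Q_B=\tau_B=\bar\tau=0$.

If $\kappa\to\infty$, use Lemma 8 with

$$\sigma^2=4\Lambda/(1-11\eta),\qquad k=\min\{d-1,\lfloor(1-\eta)N'/b\rfloor\}.$$

Here $k\to\infty$, because $d\ge\kappa$ and $N'/b\ge S\sigma^2/\alpha^2$. Also $\mathrm{TV}^2\le2\kappa(\mathrm e+\kappa)^{-1-\eta}\to0$. Eventually,

$$(1-15\eta)\min\{1,\alpha^2x/4\}\le B\le\min\{1-\eta,\alpha^2x/4\}.\tag{15}$$

2. *The reservoir.* Add a cell of raw mass $p_*=1-EQ_B$. Eventually $p_*\ge\max\{\eta/2,1-2B\}$. Give it propensity $\epsilon$, control mean $1/2$, and treated mean $1/2+\theta$.

Draw $\theta$ independently from the density $\eta^{-1}\cos^2(\pi\theta/(2\eta))$ on $[-\eta,\eta]$, and let $\iota$ be a fair sign. Every normalized law lies in $\mathcal M_{d,\epsilon}$.

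The total raw mass $Q$ has mean one and variance $o(B^2)$. The normalized target is $\tau=(p_*\theta+\tau_B)/Q$. Since $|\tau|\le1$,

$$\|\tau-(p_*\theta+\iota\bar\tau)\|_2\le\|Q-1\|_2+\|\tau_B-\iota\bar\tau\|_2=o(B).\tag{16}$$

Without a block, these errors are zero.

3. *The Bayes risk.* The reservoir data and the block data are independent, and so are $\theta$ and $\iota$ given the data. The Bayes risk for $p_*\theta+\iota\bar\tau$ is therefore

$$p_*^2\,E\operatorname{Var}(\theta\mid\text{data})+\bar\tau^2\,E\operatorname{Var}(\iota\mid\text{data}).$$

The last expectation is at least $1-\mathrm{TV}$, because $E|E(\iota\mid\text{data})|=\mathrm{TV}$.

For the first expectation we use the van Trees inequality [Gill and Levit, 1995]. In a regular model with Fisher information at most $I$, a smooth prior that vanishes at its endpoints and has information $I_0$ gives Bayes risk at least $1/(I+I_0)$. Here $I_0=\pi^2/\eta^2$ and $I=n'p_*\epsilon/(1/4-\eta^2)\to\infty$.

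Since $B/S=o(S^{-1}+B^2)$, the Bayes risk is at least

$$\frac{1-C\eta-o(1)}4\Big\{\frac1S+\frac{B^2}{\cosh^2\alpha}\Big\}.\tag{17}$$

4. *Fixed sample sizes.* When $Q\ge1-\eta/4$, the two Poisson sample sizes have means at least $(1+\eta/2)n$ and $m+\eta N/2$. By Chebyshev's inequality, the probability of too few records is at most

$$C\eta^{-2}(1/n+\operatorname{Var}Q)=o(S^{-1}+B^2).$$

A rule $T$ with worst-case risk $R_T$ thus satisfies $E(\widetilde T-\tau)^2\le R_T+o(S^{-1}+B^2)$. By (16), the bound (17) holds for $R_T$ as well.

5. *Choice of $\alpha$.* If $x_\infty<\infty$, choose $\alpha=\min\{\alpha_*,2/\sqrt{x_\infty}\}$, with $\alpha=\alpha_*$ when $x_\infty=0$. If $x_\infty=\infty$, choose $\alpha=\eta$.

When the block is present, (15) then gives $B/\cosh\alpha\ge(1-C\eta-o(1))\beta(x)$. When it is absent, $\beta(x)^2=o(1/S)$. Substitute into (17) and let $\eta\downarrow0$. ∎

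**Proof of Corollary 1.** By Theorem 1, the risk tends to zero exactly when every fixed level is eventually affordable throughout the class.

Suppose this holds, and fix $r'<r$. Then $n\to\infty$. Condition (O) at $r'$ gives $P(W>nr')\le r'$, so $w_P(r)\le\max\{4,nr'\}$. Condition (M) at $r'$ gives

$$d_P(r)w_P(r)\le Nr'\log(\mathrm e+n/w_P(r)).$$

Let $r'\downarrow0$ to obtain both limits.

Conversely, suppose both limits hold, and fix $r$. Then $E_P\min\{W,nr\}\le w_P(r/2)+nr^2/2$, so (O) eventually holds throughout the class. So does (M), because $\log(\mathrm e+ry)\ge r\log(\mathrm e+y)$ for $y\ge0$. ∎

## References

[UAF] The source manuscript for this work. Its Theorem 1, "Uniform annotation frontier," is (1) above.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

CausalSmith (2026). Working paper CSWP-2026-022, Theorem 4, as cited in [UAF].

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

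Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics* 6.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

Khan, S. and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.

Ma, C., Zhu, B., Jiao, J. and Wainwright, M. J. (2022). Minimax off-policy evaluation for multi-armed bandits. *IEEE Transactions on Information Theory* 68. arXiv:2101.07781.

Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *Journal of the American Statistical Association* 115.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

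Su, Y., Srinath, P. and Krishnamurthy, A. (2020). Adaptive estimator selection for off-policy evaluation. arXiv:2002.07729.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Wang, Y.-X., Agarwal, A. and Dudík, M. (2017). Optimal and adaptive off-policy evaluation in contextual bandits. arXiv:1612.01205.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
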